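\documentclass[10pt,letterpaper,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\title{Distributed Samples versus White Noise:\\ the Exact Threshold for Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $m$ terminals each hold $n$ samples from a density or regression model and each send $l$ bits. We determine when this system is asymptotically equivalent to the distributed Gaussian white noise model. Equivalence means that every protocol for either model can be imitated in the other, with the same budget and an arbitrarily small fraction of extra observations. For Sobolev regularity $r>d/2$ in dimension $d$, and any budget above a constant, it holds if and only if $mn=o((n\vee l)^{2r/d})$. We also find the order of the imitation error, with no logarithmic gap. When $m=o(n^{2r/d-1})$, the terminals can convert their data without communicating, so the equivalence holds under privacy constraints as well. Beyond the threshold, explicit testing problems separate the models. Minimax estimation risks in regression continue to agree with those in white noise, including their leading constants, essentially up to the transition from dense to sparse samples. The results cover density estimation and Gaussian, binary, Poisson and heteroskedastic regression.
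\end{abstract}

\section{Introduction}

Nonparametric inference under communication constraints has been developed along two lines. In the first, each terminal observes the unknown function in Gaussian white noise, and the theory includes estimation, adaptation and testing~\cite{ZL,CW,SVZ}. In the second, each terminal holds i.i.d.\ samples from a density or regression model~\cite{BHO,SZ,ZS,ACST,YGH}. For centralized data one theory is enough, because the models are asymptotically equivalent in Le Cam's sense~\cite{BL,Nus,GN}. The transformations behind that equivalence use the pooled data, which no terminal has.

Yuan, Guo and Huang~\cite{YGH} found the estimation rates of the sampling models, up to logarithmic factors, for $m$ terminals with $n$ samples and $l$ bits each. Their rates match those of white noise when the samples are dense and can be much faster when the samples are sparse. They point out this difference, and express the hope that distributed problems can be studied together through correspondences between them~\cite[Remarks 3 and 6]{YGH}. In this work we determine for which $(m,n,l)$ the sampling and white noise models are the same statistical problem.

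\subsection{Our Contributions}

Let the function have Sobolev regularity $r>d/2$ on $[0,1]^d$. Our main result is that the worst-case error of imitating the protocols of one model in the other has order
\[
1\wedge\frac{\sqrt{mn}}{(n\vee l)^{r/d}} .
\]
The upper bound needs $(1+\epsilon)n$ observations per terminal, for any fixed $\epsilon>0$, and no extra bits. The lower bound survives any constant-factor increase in observations and bits, as well as full interaction. When the error vanishes, every achievability or converse result with a bounded loss passes between the models.

We prove two further results. Conversion without communication is possible, in either direction, exactly when $m=o(n^{2r/d-1})$. For squared error estimation in regression, the ratio of the two minimax risks tends to one in a larger region, which reaches the dense-to-sparse boundary of~\cite{YGH} up to an arbitrarily small power of $n$.

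The upper bounds rest on a conversion protocol with two layers. The inner layer works on a bin that contains a constant number of observations on average. It applies a central limit coupling, and removes the error of that coupling to any prescribed order by a correction that is rarely invoked. The outer layer lets nearby bins share the observations that these corrections consume. For the lower bounds, we show that samples are more informative than white noise under a bit constraint, and less informative under a privacy constraint.

\subsection{Comparisons with Related Works}

The closest work on distributed equivalence is by Vuursteen~\cite{Vuu}. He transfers testing rates from a Gaussian model to a multinomial model on $k$ symbols, when $mk\log k=o(\sqrt n)$, by applying a Le Cam kernel at each terminal. He also derives non-equivalence from the fact that a few samples are cheap to transmit. Issartel and Roueff~\cite{IR} observe that coordinatewise kernels preserve equivalence under local privacy, whereas general kernels need not. We use the same transfer principle, and our converse refines the idea that sparse samples are cheap to describe.

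Classical kernels are not accurate enough to reach our threshold. For densities with H\"older regularity $\frac12<r\le1$ that are bounded away from zero, Ray and Schmidt-Hieber~\cite{RS} show that the squared Le Cam distance at equal sample sizes has order $n^{-(2r-1)/(2r+1)}$. For the Poisson version they prove this lower bound for every $r$. Such an error is never below $1/n$, while we need $n^{1-2r}$. The latter rate is known for Gaussian regression on a regular grid~\cite{Rei}, where both models are already Gaussian.

Several ingredients have earlier sources. Localization by a pilot estimate and coupling of likelihoods are standard in equivalence theory~\cite{Nus,GN}. Producing a coin whose bias is a given function of an unknown parameter is the Bernoulli factory problem~\cite{KO,NP}. Lou, Bresler and Pananjady~\cite{LBP} obtain very accurate reductions from a Gaussian source by giving up a polylogarithmic factor in signal-to-noise ratio; here the loss is a factor $1+\epsilon$. Our sharing rule is the Calder\'on--Zygmund decomposition~\cite{CZ}. The converses use the Fisher information method of~\cite{BHO,BO} and the privacy inequality of~\cite{DJW}.

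\subsection{Problem Formulation}

We write $a\preceq b$ if $a\le Cb$ for a constant $C$ that does not depend on $m,n,l$ or the unknown function, and $a\asymp b$ if also $b\preceq a$. Let $N=mn$. Total variation distance is denoted by $\TV$, and $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\TV^2\le\Hel^2\le2\TV$, and that $\Hel^2$ is jointly convex and subadditive over products.

Fix a compact interval $U$, an interior point $u_0$ of $U$, and a bounded open interval $V\supset U$. For $r>d/2$ and $L>0$, let
\[
\mathcal F=\{f:[0,1]^d\to U:\ \|f-u_0\|_{H^r}\le L\}.
\]
In the \emph{sampling model} $\sS_n$, each terminal observes $n$ i.i.d.\ pairs $(T,Y)$ with density
\[
p_f(t,y)=w_{f(t)}(y)
\]
with respect to $dt\,\nu(dy)$, where $\nu$ is a $\sigma$-finite measure on a standard Borel space $\mathcal Y$. In a regression model, every $w_v$ is a probability density. In density estimation, $\mathcal Y$ is a single point, $w_v=v$, $u_0=1$, and $\mathcal F$ is restricted to functions with integral one.

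\begin{assumption}\label{as1}
The function $w_v(y)$ is positive and infinitely differentiable in $v\in V$. For all $j,p\ge1$,
\[
\sup_{u\in V}\int\sup_{v\in V}|\partial_v^j\log w_v(y)|^p\,w_u(y)\,\nu(dy)<\infty .
\]
\end{assumption}

\begin{assumption}\label{as2}
There is a function $h:\mathcal Y\to[0,1]$ such that $\mu(v)=\int hw_v\,d\nu$ satisfies $\inf_V\mu'>0$.
\end{assumption}

Both assumptions are in force throughout. They imply that $\mu$ and the Fisher information $\mathcal I(v)=\int(\partial_v\log w_v)^2w_v\,d\nu$ are smooth with bounded derivatives, and that $\mathcal I\asymp1$. Let $\Gamma$ be a primitive of $\sqrt{\mathcal I}$. In the \emph{white noise model} $\sG_n$, terminal $i$ observes
\[
dZ_i=g(t)\,dt+n^{-1/2}dW_i,\qquad g=\Gamma(f),
\]
where the $dW_i$ are standard white noises on $[0,1]^d$. In both models the terminals are independent.

In an \emph{$l$-bit protocol}, the terminals speak in turn. Each sends $l$ bits that depend on its data, the earlier messages and shared randomness. A decoder then produces a possibly randomized output in a standard Borel space. Let $\mathcal P[\mathsf A,f]$ be the law of the output of protocol $\mathcal P$ in model $\mathsf A$.

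Fix $\epsilon>0$, which may be small or large, and put $n'=\lceil(1+\epsilon)n\rceil$. Define
\begin{align*}
\delta_l(\mathsf A\to\mathsf B)&=\sup_{\mathcal P}\ \inf_{\mathcal P'}\ \sup_{f\in\mathcal F}\TV\big(\mathcal P'[\mathsf A_{n'},f],\,\mathcal P[\mathsf B_n,f]\big),\\
\Delta(m,n,l)&=\delta_l(\sS\to\sG)\vee\delta_l(\sG\to\sS),
\end{align*}
where $\mathcal P$ and $\mathcal P'$ are $l$-bit protocols. Thus, for any loss with values in $[0,1]$, a risk function attainable in one model with size $n$ is attainable within $\Delta$ in the other with size $n'$.

Finally, let $\delta_{\rm loc}(\mathsf A\to\mathsf B)$ be the least worst-case total variation error with which the data of all $m$ terminals in $\mathsf B_n$ can be generated from $\mathsf A_{n'}$, when each terminal uses only its own data and shared randomness. Clearly $\delta_l\le\delta_{\rm loc}$ for every $l$.

\section{Main Results}

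\begin{theorem}\label{thm:main}
Fix $\epsilon>0$ and $\gamma\in(0,1)$. There is a constant $l_0$ such that, for all $m,n,l$ with $l\wedge N\ge l_0$,
\begin{equation}\label{eq:main}
1\wedge\frac{\sqrt N}{(n\vee l)^{r/d}}\ \preceq\ \Delta(m,n,l)\ \preceq\ 1\wedge\frac{\sqrt N}{[\,n\vee(l\wedge N^{1-\gamma})]^{r/d}} .
\end{equation}
Consequently, along any sequence with $N\to\infty$ and $l\ge l_0$,
\[
\Delta(m,n,l)\to0\quad\Longleftrightarrow\quad mn=o\big((n\vee l)^{2r/d}\big).
\]
\end{theorem}

The two sides of~\eqref{eq:main} coincide when $l\le n\vee N^{1-\gamma}$. If $\gamma$ is chosen with $(1-\gamma)2r/d>1$, then both tend to zero for all larger budgets. This gives the last assertion.

\begin{theorem}\label{thm:local}
Fix $\epsilon>0$. For all $m,n$ with $N\ge l_0$,
\[
\delta_{\rm loc}(\sS\to\sG)\asymp\delta_{\rm loc}(\sG\to\sS)\asymp1\wedge\sqrt{m\,n^{1-2r/d}} .
\]
The upper bounds use no shared randomness.
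\end{theorem}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:local}]
Theorem~\ref{thm:convert} converts the data of one terminal with squared Hellinger error $O(n^{1-2r/d})$. Subadditivity gives the upper bounds in Theorem~\ref{thm:local}, and hence the upper bound in~\eqref{eq:main} when $l\wedge N^{1-\gamma}\preceq n$. Section~\ref{sec:large} treats the remaining budgets.

Theorem~\ref{thm:bits} gives the lower bound in~\eqref{eq:main}. With $l=l_0$, it also bounds $\delta_{\rm loc}(\sG\to\sS)$ from below. Theorem~\ref{thm:privacy} does the same for $\delta_{\rm loc}(\sS\to\sG)$.
\end{IEEEproof}

Our third result concerns estimation in a regression model. In terms of Fourier coefficients, let
\[
\mathcal G(L)=\Big\{g:\ \sum_{j\in\mathbb Z^d}(1+|j|^2)^r\,|(g-\Gamma(u_0))_j|^2\le L^2\Big\},
\]
and assume that all these functions take values in $\Gamma(U)$. Let $R_{\sS}$ and $R_{\sG}$ be the minimax values of $\E\|\hat g-g\|_2^2$ over $g\in\mathcal G(L)$ and $l$-bit protocols, in $\sS_n$ and $\sG_n$ respectively. Here the two models have the same size $n$.

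\begin{theorem}\label{thm:risk}
Fix $p,\gamma>0$. Let $n\to\infty$ with $m\le n^p$ and arbitrary $l\ge1$. If $R_{\sS}\vee R_{\sG}\ge n^{-2r/d+\gamma}$, then $R_{\sS}/R_{\sG}\to1$.
\end{theorem}

The proof is in Section~\ref{sec:risk}.

\subsection{Phase Transitions from Dense to Sparse Samples}

Take $d=1$. The estimation rate in~\cite{YGH} is $N_{ess}^{-2r/(2r+1)}$ up to logarithmic factors, for an explicit effective sample size $N_{ess}$. For budgets $l_0\le l\le n$, there are three phases.

\begin{enumerate}
\item If $m=o(n^{2r-1})$, the two models agree on all decision problems with bounded loss.
\item If $m\succeq n^{2r-1}$ and $N_{ess}\le n^{2r+1-\gamma}$, the models are not equivalent. Their minimax estimation risks are nevertheless asymptotically equal, in the setting of Theorem~\ref{thm:risk}.
\item If $N_{ess}\ge n^{2r+1+\gamma}$, even the rates can differ. In Case 2 of~\cite{YGH}, the sampling rate $(ml)^{-2r/(2r+1)}$ is polynomially smaller than the white noise rate $(mnl)^{-r/(r+1)}$ of~\cite{ZL,CW}.
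\end{enumerate}

Outside the first phase, equivalence returns exactly when $l/N^{1/(2r)}\to\infty$. This is polynomially more than the budget $n\wedge N^{1/(2r+1)}$ at which the centralized estimation rate is reached.

\subsection{Comparisons with Previous Results and Scope}

\begin{remark}
In the dense regime, \cite{SZ,ZS,YGH} obtain the white noise rates for sampling models up to powers of $\log N$. Theorem~\ref{thm:risk} replaces these powers by $1+o(1)$, although it computes neither risk. The first and last steps of its proof are reductions, so they also turn an optimal protocol for either model into an asymptotically optimal one for the other.
\end{remark}

\begin{remark}
The conversion in Theorem~\ref{thm:local} takes place before any message is sent. It therefore preserves the number of rounds, the network, the amount of shared randomness, and differential privacy with respect to a terminal's whole data set. In particular, it applies to the testing problems of~\cite{SVZ} on classes covered by our assumptions. By a diagonal argument, $\epsilon$ may tend to zero sufficiently slowly.
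\end{remark}

\begin{remark}
We make no claim for $\epsilon=0$, where the slower rate of~\cite{RS} already appears for one terminal. Also, the lower bound in~\eqref{eq:main} is proved for $\delta_l(\sG\to\sS)$. Beyond the threshold we do not determine $\delta_l(\sS\to\sG)$ separately.
\end{remark}

\subsection{Examples}

The five models of~\cite{YGH} satisfy our assumptions whenever the closure of $V$ lies in the range shown below.

\begin{center}
\begin{tabular}{lllll}
\hline
Model & Law of $Y$ & Range & $h(y)$ & $\Gamma(v)$\\
\hline
Density estimation & none & $(0,\infty)$ & $1$ & $2\sqrt v$\\
Gaussian regression & $\mathcal N(v,1)$ & $\mathbb R$ & $\one_{y>0}$ & $v$\\
Binary regression & $\mathrm{Bern}(v)$ & $(0,1)$ & $y$ & $2\arcsin\sqrt v$\\
Poisson regression & $\mathrm{Poisson}(v)$ & $(0,\infty)$ & $\one_{y>0}$ & $2\sqrt v$\\
Heteroskedastic regression & $\mathcal N(0,v)$ & $(0,\infty)$ & $\one_{|y|>1}$ & $(\log v)/\sqrt2$\\
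\hline
\end{tabular}
\end{center}

Indeed, in each case $\log w_v(y)=a_1(v)s(y)+a_2(v)+a_3(y)$, where $a_1,a_2$ are smooth and $s(y)$ is $1$, $y$ or $y^2$. All moments of $s(Y)$ are bounded on $V$, which gives Assumption~\ref{as1}. Assumption~\ref{as2} follows by differentiating the mean of $h$. Location models with logistic, Student or Cauchy noise are covered too, with $h(y)=\one_{y>0}$, since all derivatives of their log-densities are bounded.

\section{Preliminary Results for the Proof}

\subsection{Sobolev Spaces and Piecewise Polynomials}

For $K$ a power of $2^d$, divide $[0,1]^d$ into $K$ equal dyadic cubes, called \emph{bins}. Let $\phi=(\phi_1,\dots,\phi_q)$ be an orthonormal basis of the polynomials of degree at most $\lceil r\rceil$ on the unit cube, with $\phi_1=1$. Let $\Pi_K$ be the orthogonal projection onto functions that are such a polynomial on each bin. For a cube $I$, let $f_I$ be the restriction of $f$ to $I$, with its domain rescaled to the unit cube. The following facts are standard~\cite{DS,RuS}.

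\begin{lemma}\label{lem:sob}
Let $r>d/2$.
\begin{enumerate}
\item $\|f-\Pi_Kf\|_2\preceq K^{-r/d}\|f\|_{H^r}$.
\item $H^r$ embeds continuously in a H\"older space of some exponent $\beta\in(0,1)$.
\item If $\Phi$ is smooth near $U$ and $f$ takes values in $U$, then $\|\Phi(f)\|_{H^r}\preceq1+\|f\|_{H^r}$.
\item Let $\psi$ be smooth and compactly supported in $(0,1)^d$. Let $\psi_s$ be its copy on bin $s$, normalized in $L^2$. Then $\|\sum_s\theta_s\psi_s\|_{H^r}\preceq K^{r/d}|\theta|$.
\end{enumerate}
\end{lemma}

\subsection{Divisible Observations}

An \emph{observation of $f$ of size $\lambda$} is either a Poisson process with intensity $\lambda p_f$, or white noise with drift $\Gamma(f)$ and noise level $\lambda^{-1/2}$. Both are defined for every $V$-valued $f$. We use the following elementary properties.

An observation of size $\lambda_1+\lambda_2$ can be split, without knowledge of $f$, into independent observations of sizes $\lambda_1$ and $\lambda_2$. Restrictions to disjoint cubes are independent. After rescaling, the restriction to $I$ is an observation of $f_I$ of size $\lambda|I|$. The laws of two observations of the same kind and size satisfy
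\begin{equation}\label{eq:hel}
\Hel^2(\text{law under }f,\ \text{law under }f')\preceq\lambda\|f-f'\|_2^2 .
\end{equation}

By Poisson tail bounds, i.i.d.\ samples and Poisson observations can be converted into each other with error $O(e^{-cn})$, at the cost of an arbitrarily small fixed fraction of the size $n$. We call this step \emph{Poissonization}. Finally, suppose that finitely many orthonormal coefficients of a white noise observation are given. Filling in the others with pure noise yields white noise with the projected drift.

\subsection{Conversion between Parametric Families}

The three lemmas below are proved in the appendices. The first provides bounded statistics that are unbiased to high order.

\begin{lemma}\label{lem:probe}
Fix an integer $D\ge1$ and $\bar u>0$. For $k\ge1$, let $R$ be either Poisson with mean $k(u+z)$, where $u\in[0,\bar u]$ is known, or $\mathcal N(kz,kv)$, where $v\in[0,1]$ is known. There is a statistic $\xi(R)$, not depending on $z$, such that $|\xi|\le C$ and
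\[
|\E\xi-\sqrt k\,z|\le C|\sqrt k\,z|^{D+1}\qquad\text{whenever }\sqrt k\,|z|\le1 .
\]
The constant $C$ depends only on $D$ and $\bar u$.
\end{lemma}

Call a family $\{P_\eta:\eta\in\mathbb R^q,\ |\eta|<\eta_0\}$ on a standard Borel space \emph{regular} if it has positive densities that are smooth in $\eta$, and each derivative of the log-density has moments of every order under $P_\eta$, bounded uniformly in $\eta$. In the next lemma, $b_0$ and all constants depend on the families only through $q$, $\eta_0$ and these bounds.

\begin{lemma}\label{lem:inner}
Fix $D\ge1$, $C_0\ge1$ and $\tau>0$. There is an integer $b_0$ with the following property. For each integer $b\ge b_0$, and each pair of regular families $(P_\eta),(Q_\eta)$ with equal Fisher information at $0$, there is a randomized \emph{converter} that works in two steps.
\begin{enumerate}
\item It draws a seed, independently of the data. The seed determines an integer $k\ge0$ with $\E k\le\tau b$ and $\E k^p\le C_{p,b}$ for all $p$.
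\item It reads $b$ source observations $X$ and $D$ \emph{probes} in $[-C_0,C_0]^q$, and returns $b$ target observations.
\end{enumerate}
Run $K$ converters, possibly for different pairs of families, with independent randomness. Suppose that, given all seeds, all their inputs are independent, $X_s\sim P_{s,\eta_s}^{\otimes b}$, and the probes of converter $s$ have a common mean $\bar\xi_s$. If the $\eta_s$ are nonrandom and $|\eta_s|\le\rho<\eta_0\wedge1$, then
\begin{equation}\label{eq:inner}
\Hel^2\Big(\text{law of the outputs},\ \bigotimes_sQ_{s,\eta_s}^{\otimes b}\Big)
\le C_b\sum_{s=1}^K\Big(\rho^{D+1}+\E\big[|\bar\xi_s-\sqrt{k_s}\,\eta_s|^2\,\one_{1\le k_s\le1/\rho}\big]\Big).
\end{equation}
\end{lemma}

By Lemma~\ref{lem:probe}, suitable probes can be made from observations of size $O(k)$. Their expected cost is therefore an arbitrarily small fraction of $b$.

The last lemma recovers Gaussian data from coarsely quantized data. It applies to two families of measures $(\pi_\theta)$, defined near a compact set $\Theta$:
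\begin{itemize}
\item[(a)] $\pi_\theta=\mathcal N(\theta,1)$, with $\Theta$ a compact interval;
\item[(b)] $\pi_\theta$ has density $p_f$ with $\Gamma(f)=\theta\cdot\phi$, and $\Theta=\Gamma(U)\times\{0\}^{q-1}$.
\end{itemize}

\begin{lemma}\label{lem:quant}
Fix $\epsilon>0$. In both cases there is a finite partition of the sample space, with vector of cell masses $x(\theta)$, a neighborhood $O$ of $x(\Theta)$, and a Lipschitz map $\Psi$ on $O$, such that:
\begin{enumerate}
\item $\Psi(x(\theta))=\theta$ for all $\theta$ near $\Theta$;
\item for every $p$, independent Poisson counts with mean vector $(1+\epsilon)\lambda x$ can be converted into $\mathcal N(\Psi(x),\lambda^{-1}\mathrm{Id})$, with total variation error $O(\lambda^{-p})$ uniformly over the unknown $x\in O$.
\end{enumerate}
\end{lemma}

\section{Upper Bounds}

The main step is the following theorem for one terminal. By Lemma~\ref{lem:sob}, it applies uniformly over $\mathcal F$.

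\begin{theorem}\label{thm:convert}
Fix $\epsilon>0$, $r>d/2$ and a H\"older ball of exponent $\beta\in(0,1)$. There are Markov kernels from one terminal's data in $\sS_{n'}$ to its data in $\sG_n$, and from $\sG_{n'}$ to $\sS_n$, whose errors satisfy
\[
\Hel^2\preceq n^{1-2r/d}(1+\|f\|_{H^r})^2
\]
for all $U$-valued $f$ in that ball (with integral one in the density model).
\end{theorem}

\subsection{The Layered Conversion Protocol}

We may assume that $n$ is large and $\epsilon\le1$. By Poissonization, and since $\epsilon$ is arbitrary, it suffices to convert a Poisson or white noise observation of size $(1+4\epsilon)n$ into an observation of the other kind of size $n$.

If the source is Poisson, use $\mu(f)$ as the parameter. If it is white noise, use $\Gamma(f)$. This change preserves the assumptions and the relation $(\Gamma')^2=\mathcal I$, and Lemma~\ref{lem:sob} controls the Sobolev norm. So we assume $\mu(v)=v$ in the first case and $\Gamma(v)=v$ in the second.

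\textbf{Preparation:}
Let $c_0=\frac15\wedge\frac{\beta}{3d}$ and $\rho=n^{-c_0}$. Choose $D$ with $c_0(D+1)\ge2r/d$, and put $\tau=\epsilon/(2^{d+2}qD)$.

For $u\in U$, let $P_\eta$ and $Q_\eta$ be the laws of source and target observations of $u+\eta\cdot\phi$ of size one. These families are regular, uniformly in $u$. For a Poisson observation, each derivative of the log-likelihood is a compound Poisson sum plus a bounded term, and Assumption~\ref{as1} bounds its moments. For white noise, each derivative is Gaussian with bounded mean and variance. Both families have Fisher information $\mathcal I(u)\mathrm{Id}$ at $\eta=0$.

Take $b_0\ge1/\epsilon$ from Lemma~\ref{lem:inner}, with the constant $C_0$ specified below. Let $K$ be the largest power of $2^d$ not exceeding $n/b_0$, and let $b=\lceil n/K\rceil$. Then
\[
b_0\le b\le2^db_0,\qquad n\le Kb\le(1+\epsilon)n .
\]
Split the source into three independent parts: a \emph{pilot} of size $\epsilon n$, a \emph{main part} of size $Kb$, and a \emph{reserve} of size $\epsilon Kb$.

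\textbf{Localization:}
Partition the domain into dyadic cubes $I$ of volume of order $n^{-1/2}$. From the pilot, estimate the average of $f$ on $I$ by $(\epsilon n|I|)^{-1}\sum_{T_j\in I}h(Y_j)$ or by $Z(I)/|I|$. Round to a finite grid in $U$ of mesh at most $\rho/8$, and let $u_s$ be the resulting value on bin $s$.

The oscillation of $f$ on these cubes is $O(n^{-\beta/(2d)})=o(\rho)$. Hence Poisson and Gaussian tail bounds show that, with probability $1-O(ne^{-cn^{1/10}})$,
\begin{equation}\label{eq:pilot}
|f-u_s|\le\rho\quad\text{on every dyadic cube of volume at most $n^{-1/2}$ containing bin $s$, for all $s$.}
\end{equation}
Give bin $s$ the converter for $u=u_s$, and draw its seed and its integer $k_s$.

\textbf{Sharing the Reserve:}
Call a dyadic union of bins \emph{heavy} if the average of $k_s$ over its bins exceeds $2\tau b$. If some heavy cube has volume greater than $n^{-1/2}$, declare failure and set all probes to zero.

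Otherwise, the maximal heavy cubes and the remaining single bins partition the domain into \emph{blocks}. The parent of a maximal heavy cube is not heavy. So the average of $k_s$ on each block is at most $2^{d+1}\tau b$.

On a block $I$ with $J$ bins, the reserve is an observation of $f_I$ of size $\epsilon bJ$. By the choice of $\tau$,
\[
\sum_{s\subset I}2qDk_s\le\epsilon bJ .
\]
We can therefore give each bin $s$ in $I$ its own $2qD$ independent observations of $f_I$, each of size $k_s$.

\textbf{Construction of the Probes:}
Project $f-u_s$ onto polynomials on the block $I$, and restrict the result to bin $s$. Let $\eta_s^I$ be its coefficient vector after rescaling that bin. Then
\[
\eta^I_{s,a}=\int\omega_a\,(f_I-u_s)
\]
for known polynomials $\omega_a$. Their sup norms are at most $q\max_a\|\phi_a\|_\infty^2$, whatever the size of $I$, because restriction does not increase a sup norm. Write each $\omega_a$ as this constant times a difference of two functions with values in $[0,1]$.

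For each such function $\omega$, use one observation of size $k_s$. In the Poisson case, retain each point with probability $\omega(T)h(Y)$ and let $R$ count the retained points. In the white noise case, let $R=k_s\int\omega\,(dZ-u_s\,dt)$. Lemma~\ref{lem:probe} applies with $z=\int\omega(f_I-u_s)$.

Taking differences gives $D$ independent probes for bin $s$. Their coordinates are bounded by a constant $C_0\ge1$ that does not depend on $b$. Under~\eqref{eq:pilot}, their mean satisfies
\begin{equation}\label{eq:bias}
|\bar\xi_s-\sqrt{k_s}\,\eta_s^I|^2\preceq(k_s\rho^2)^{D+1}\le\rho^{D+1}\qquad\text{if }1\le k_s\le1/\rho .
\end{equation}
A bin with $k_s=0$ receives zero probes.

\textbf{Conversion and Reconstruction:}
Split the main part on each bin into $b$ observations of size one, and pass them with the probes to the converter. Assemble the outputs into a target observation of size $Kb$, and reduce its size to $n$.

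\subsection{Error Analysis}

By convexity of $\Hel^2$, we may condition on a pilot satisfying~\eqref{eq:pilot}. Let $\eta_s$ be the coefficient vector of $\Pi_Kf-u_s$ on the rescaled bin $s$. Bessel's inequality gives $|\eta_s|\le\rho$. In particular, $\Pi_Kf$ takes values in $V$.

Replace $f$ by $\Pi_Kf$ in the law of the main part and in the desired target law, leaving the reserve unchanged. By~\eqref{eq:hel}, each replacement costs $O(n\|f-\Pi_Kf\|_2^2)$ in squared Hellinger distance. The allocation of the reserve depends only on the seeds, so Lemma~\ref{lem:inner} now applies. Write $I(s)$ for the block containing bin $s$. From~\eqref{eq:inner} and~\eqref{eq:bias},
\begin{equation}\label{eq:split}
\Hel^2\preceq n\|f-\Pi_Kf\|_2^2+K\rho^{D+1}+K\,\Prob[\text{failure}]
+\sum_s\E\big[k_s|\eta_s^{I(s)}-\eta_s|^2\,\one_{\text{no failure}}\big].
\end{equation}
Since $K\asymp n$, the first two terms have the required order.

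The $k_s$ are independent, with means at most $\tau b$ and bounded moments of every order. By the Marcinkiewicz--Zygmund and Markov inequalities, for every $p$,
\begin{equation}\label{eq:heavy}
\Prob[\text{a given cube with $J$ bins is heavy}]\le C_pJ^{-p}.
\end{equation}
Failure requires one of at most $2K$ cubes with $J\succeq\sqrt n$ to be heavy. Thus the third term in~\eqref{eq:split} is smaller than every power of $n$.

For the last term, \eqref{eq:heavy} and the Cauchy--Schwarz inequality give, for every $p$,
\[
\E\big[k_s\one_{I(s)\text{ has }J\text{ bins}}\big]\le C_p'J^{-p}.
\]
On this event, $|\eta_s^{I(s)}-\eta_s|^2$ equals the nonrandom number $K\int_{\text{bin }s}(\Pi_{K/J}f-\Pi_Kf)^2$. Sum over $s$ and over the powers $J$ of $2^d$. With $p>2r/d$, the last term is at most a constant times
\[
\sum_JJ^{-p}K\,\|\Pi_{K/J}f-\Pi_Kf\|_2^2
\preceq K^{1-2r/d}\|f\|_{H^r}^2\sum_JJ^{2r/d-p}
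\preceq n^{1-2r/d}\|f\|_{H^r}^2 .
\]
This proves Theorem~\ref{thm:convert}.

\subsection{Conversion at the Decoder for Large Budgets}\label{sec:large}

\begin{lemma}\label{lem:drift}
Fix $\epsilon,\gamma,p>0$. There are constants $J,K_0$ such that the following holds for powers $K$ of $2^d$ with $K_0\le K\le n_1^{1-\gamma}$. From the counts of $\lceil(1+\epsilon)n_1\rceil$ samples in $JK$ fixed cells, one can generate white noise of size $n_1$ and drift $\tilde g$, with total variation error $O(n_1^{-p})$. For each $f\in\mathcal F$, the drift $\tilde g$ is nonrandom and satisfies
\[
\|\tilde g-g\|_2\preceq K^{-r/d}.
\]
\end{lemma}

\begin{IEEEproof}
On each bin use the partition from Lemma~\ref{lem:quant}, case (b), with $\epsilon/2$ in place of $\epsilon$. Let $f_s$ and $g_s$ be the rescaled restrictions to bin $s$. Let $x_s$ be the vector of cell masses of $p_{f_s}$, and put $\theta_s=\int g_s\phi$.

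For large $K$, H\"older continuity makes $g_s$ uniformly close to a constant in $\Gamma(U)$. Hence $x_s\in O$ and $\theta_s$ is near $\Theta$. Since $\|w_v-w_{v'}\|_1\preceq|v-v'|$,
\begin{equation}\label{eq:drift}
|\Psi(x_s)-\theta_s|\preceq|x_s-x(\theta_s)|\preceq\|g_s-\theta_s\cdot\phi\|_2 .
\end{equation}
Poissonize, and apply Lemma~\ref{lem:quant} in each bin with $\lambda=n_1/K\ge n_1^\gamma$. The total error can be made $O(n_1^{-p})$. The outputs are the polynomial coefficients of white noise of size $n_1$ whose drift $\tilde g$ equals $\Psi(x_s)\cdot\phi$ on the rescaled bin $s$. Fill in the other coefficients with pure noise. By~\eqref{eq:drift}, $\|\tilde g-\Pi_Kg\|_2\preceq\|g-\Pi_Kg\|_2$, and Lemma~\ref{lem:sob} finishes the proof.
\end{IEEEproof}

We now complete the upper bound in~\eqref{eq:main}. Let $l_1=l\wedge N^{1-\gamma}$, and suppose $l_1\ge C_1n$ for a large constant $C_1$. Then $m\ge N^\gamma$. Choose $K\asymp l_1$ to be a sufficiently small multiple of $l_1$. If $C_1$ is large enough, then $K\ge n'\vee K_0$.

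In each direction, the decoder will generate all the data of the other model with error $O(\sqrt NK^{-r/d})$. It can then run any protocol on those data by itself. Every intermediate conversion is applied with a small fixed multiple of $\epsilon\wedge1$.

\emph{From samples to white noise.} Each terminal sends its $JK$ cell counts in unary, using at most $n'+JK\le l$ bits. The decoder adds the counts and applies Lemma~\ref{lem:drift} with $n_1=N$. White noise of size $N$ and drift $\tilde g$ is within $O(\sqrt NK^{-r/d})$ in total variation of that with drift $g$. The decoder splits it into $m$ observations of size $n$.

\emph{From white noise to samples.} Each terminal computes its $qK$ coefficients in the orthonormal piecewise polynomial basis and multiplies them by $\sqrt{n'}$. The results are independent Gaussians with variance one. Their means are bounded by $\sqrt{n'/K}\,\|g\|_\infty\le\|g\|_\infty$. The terminal quantizes each with the partition from Lemma~\ref{lem:quant}, case (a), using $O(K)\le l$ bits in total.

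For each coefficient, the decoder has $m\ge N^\gamma$ i.i.d.\ symbols. It Poissonizes them and applies Lemma~\ref{lem:quant}. Up to an error $O(N^{-p})$ with $p$ arbitrary, it obtains white noise of size $(1+\epsilon/2)N$ and drift $\Pi_Kg$. Replacing this drift by $g$ costs $O(\sqrt NK^{-r/d})$. Theorem~\ref{thm:convert} then yields $N$ samples, with further error $O(N^{1/2-r/d})$. Since $K\le N$, this proves the upper bound.

\subsection{Proof of Theorem~\ref{thm:risk}}\label{sec:risk}

Fix a small $\epsilon>0$, and write $R_{\sG}(\lambda,L)$ for the risk at size $\lambda$ and radius $L$. It is nonincreasing in $\lambda$ and nondecreasing in $L$. Rescaling the data gives $R_{\sG}(\lambda,L)=L^2R_{\sG}(\lambda L^2,1)$. Therefore
\begin{equation}\label{eq:scale}
R_{\sG}\Big(\frac n{1+\epsilon},(1+\epsilon)L\Big)\le(1+\epsilon)^2R_{\sG}(n,L),\qquad
R_{\sG}(n,L)\le\frac{n'}nR_{\sG}(n',L).
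\end{equation}
Projecting an estimate onto the ellipsoid never increases its loss, so we may assume that losses are bounded. Choose $\gamma_1\in(0,\frac12)$ with $4r\gamma_1/d<\gamma$. Let $F$ be the Fourier projection onto frequencies $|j|\le k$, where $k^d=n^{1-2\gamma_1}$. Then $k^{-2r}=o(n^{-2r/d+\gamma})$.

Suppose first that the terminals hold samples. The functions $\Gamma^{-1}(g)$ lie in a fixed Sobolev ball, so each terminal can apply Lemma~\ref{lem:drift} with $n_1=n/(1+\epsilon)$ and $K\asymp n^{1-\gamma_1}$. It then replaces the drift $\tilde g$ by $F\tilde g$. We have
\[
\|F(\tilde g-g)\|_{H^r}\preceq k^rK^{-r/d}\to0,\qquad\|F\tilde g-g\|_2\preceq k^{-r}.
\]
Thus $F\tilde g\in\mathcal G((1+\epsilon)L)$ for large $n$. Since $m\le n^p$, the joint conversion error can be made $O(k^{-2r})$. Running a nearly minimax white noise protocol and using~\eqref{eq:scale} gives
\[
\sqrt{R_{\sS}}\le(1+\epsilon)\sqrt{R_{\sG}}+O(k^{-r}).
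\]

Conversely, let the terminals hold white noise of size $n'$, and let each replace $g$ by $Fg\in\mathcal G(L)$. The function $f_1=\Gamma^{-1}(Fg)$ lies in a fixed H\"older ball, and $\|f_1\|_{H^{r_1}}\preceq k^{r_1}$ for every $r_1\ge r$. Apply Theorem~\ref{thm:convert} with regularity $r_1$. Every terminal obtains $n$ samples from $p_{f_1}$, with joint squared Hellinger error $O(mn^{1-4\gamma_1r_1/d})$. This is $O(k^{-4r})$ for large $r_1$. Running a nearly minimax sampling protocol gives
\[
\sqrt{R_{\sG}(n',L)}\le\sqrt{R_{\sS}}+O(k^{-r}).
\]
Combine the last two displays with~\eqref{eq:scale}, let $n\to\infty$, and then let $\epsilon\to0$. This proves Theorem~\ref{thm:risk}.

\section{Lower Bounds}

Fix $\psi$ as in Lemma~\ref{lem:sob}, with $\int\psi=0$ and $\int\psi^2=1$. Select $k$ of the $K$ bins and put
\[
f_\theta=u_0+\sum_{s=1}^k\theta_s\psi_s,\qquad\theta\in[-a,a]^k,\qquad\sigma^2=Nka^2 .
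\]
By Lemma~\ref{lem:sob} and the bound $\|f_\theta-u_0\|_\infty\preceq a\sqrt K$, all these functions belong to $\mathcal F$ provided that
\begin{equation}\label{eq:adm}
\sigma\le c_1\sqrt N\,K^{-r/d}
\end{equation}
for a small constant $c_1$.

Let $\theta$ be uniform on $[-a,a]^k$. If $P_\theta$ is the output law of a protocol under $f_\theta$, define its \emph{advantage} by
\[
\Adv=\E\,\TV(P_\theta,P_{-\theta}).
\]
It measures how well two simple hypotheses can be distinguished when they are announced after the messages have been sent. In the next theorem, a blackboard protocol is one in which terminals may speak repeatedly, in an order determined by the transcript.

\begin{theorem}\label{thm:bits}
For every $A\ge1$ there are $l_0,c>0$ with the following property. If $l\wedge N\ge l_0$, one can choose $K,k,a$ satisfying~\eqref{eq:adm} and a non-interactive $l$-bit protocol in $\sS_n$ such that
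\[
\Adv_{\sS}-\Adv_{\sG}\ge c\Big(1\wedge\frac{\sqrt N}{(n\vee l)^{r/d}}\Big)
\]
for every blackboard protocol in $\sG_{An}$ that uses at most $Aml$ bits in total. If $l\to\infty$ and $N/(n\vee l)^{2r/d}\to\infty$, one can arrange that $\Adv_{\sS}\to1$ and $\Adv_{\sG}\to0$.
\end{theorem}

An imitation with error $\delta$ changes the advantage by at most $2\delta$. Taking $A=2+\epsilon$ therefore gives the lower bound in~\eqref{eq:main}.

\subsection{Information-Theoretic Tools}

\begin{lemma}\label{lem:fisher}
A blackboard protocol in $\sG_\lambda$ with at most $\ell$ bits in total has $\Adv\preceq a\sqrt{\lambda\ell}$.
\end{lemma}

\begin{IEEEproof}
By convexity and data processing, we may fix the shared randomness and take the output to be the transcript $B$. We first bound its Fisher information, following~\cite{BHO,BO}.

At a fixed $\theta$, the score $S_i$ of terminal $i$ has coordinates $\sqrt\lambda\int\Gamma'(f_\theta)\psi_s\,dW_i$. These are independent centered Gaussians with variances at most $C\lambda$. The Donsker--Varadhan formula, applied to linear functions of $S_i$, gives
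\[
\E\big|\E[S_i\mid B]\big|^2\le2C\lambda\,I(Z_i;B).
\]
The score of $B$ is $\sum_i\E[S_i\mid B]$. The probability of a transcript given the data factors over the terminals, so the $Z_i$ remain independent given $B$. Hence, for $i\ne j$,
\[
\E\big\langle\E[S_i\mid B],\E[S_j\mid B]\big\rangle=\E\langle S_i,S_j\rangle=0 .
\]
Independence also gives $\sum_iI(Z_i;B)\le I(Z_1,\dots,Z_m;B)\preceq\ell$. Thus the Fisher information matrix of $B$ has trace $O(\lambda\ell)$, uniformly in $\theta$.

Let $\theta'$ be an independent copy of $\theta$. The uniform law on $[-a,a]^k$ satisfies the Poincar\'e inequality with constant $4a^2/\pi^2$. Summing over transcripts $\mathsf b$,
\[
\E\,\Hel^2(P_\theta,P_{\theta'})=2\sum_{\mathsf b}\mathrm{Var}\sqrt{P_\theta(\mathsf b)}
\preceq a^2\,\E\sum_{\mathsf b}\big|\nabla\sqrt{P_\theta(\mathsf b)}\big|^2\preceq a^2\lambda\ell .
\]
Finally, $\Adv\le2\,\E\,\TV(P_\theta,P_{\theta'})$ by the triangle inequality and symmetry.
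\end{IEEEproof}

The first bound in the next lemma is due to Kontorovich~\cite{Kon}. We include a short proof.

\begin{lemma}\label{lem:signs}
Let $P,P'$ be the laws of vectors of independent signs with mean vectors $e,e'$. Then
\[
\TV(P,P')\succeq1\wedge|e-e'|,\qquad\TV(P,P')\ge1-\exp(-|e-e'|^2/8).
\]
\end{lemma}

\begin{IEEEproof}
Put $v=(e-e')/2\ne0$, $\bar e=(e+e')/2$ and $t=v/(|v|(1\vee|v|))$. Then $|t|\le1$, $t_jv_j\ge0$ and $x:=t\cdot v=1\wedge|v|$. For signs $\chi_j$, the statistic $\mathrm{Im}\prod_j(1+\ii t_j(\chi_j-\bar e_j))$ is bounded by $\exp(2)$. Its means under $P$ and $P'$ are $\pm\mathrm{Im}\prod_j(1+\ii t_jv_j)$. This product has modulus at least one and argument in $[\pi x/4,x]$, so its imaginary part is at least $x/2$. This proves the first bound. For the second, the Hellinger affinity in coordinate $j$ is at most $\sqrt{1-v_j^2}\le\exp(-v_j^2/2)$.
\end{IEEEproof}

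\subsection{Proof of Theorem~\ref{thm:bits}}

Let $M$ be the least power of $2^d$ with $M\ge n\vee l$, and call the $M$ dyadic cubes of volume $1/M$ \emph{regions}. Let $J>1$ be a power of $2^d$, to be chosen below, and put $K=JM$. Each region contains $J$ bins. Set
\[
j_0=\lceil\log_2(2J+1)\rceil,\qquad l_0=2^{d+4}j_0,\qquad M_1=\lfloor l/j_0\rfloor\ge\frac l{2j_0}.
\]
Select $M_1$ regions and perturb all their $k=JM_1$ bins. Until $J$ is chosen, constants do not depend on it.

\emph{The sampling protocol.} For each selected region, a terminal either reports that it has no sample there, or describes its first sample there. It names the bin and sends a random sign with conditional mean $h(Y)\psi(T')/\|\psi\|_\infty$, where $T'$ is the position in the rescaled bin. This uses at most $M_1j_0\le l$ bits.

Every bin has probability $1/K$ under every $f_\theta$. Thus the reported bins $s_1,\dots,s_R$ are independent of $\theta$. Given these bins and $\theta$, the signs are independent with means $e(\sqrt K\theta_{s_j})$, where
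\[
e(x)=\|\psi\|_\infty^{-1}\int\psi(t)\,\mu(u_0+x\psi(t))\,dt .
\]
By Assumption~\ref{as2}, $e'(x)\asymp1$. The squared distance between the mean vectors under $\theta$ and $-\theta$ is therefore of the order of
\[
\Xi=K\sum_{j=1}^R\theta_{s_j}^2 .
\]

The number $R$ is a sum of $mM_1$ occupancy indicators with nonpositive pairwise correlations. Each has mean $1-(1-1/M)^n\ge n/(2M)$. Hence $\mathrm{Var}\,R\le\E R$ and
\[
\E R\ge\frac{NM_1}{2M}\ge\frac{N\wedge l}{2^{d+2}j_0}\ge4 .
\]
By Cantelli's inequality, $R\ge\E R/2$ with probability at least $\E R/(4+\E R)$.

Fix $t\in(0,\frac12)$. Given the bins, the expected fraction of reports with $|\theta_{s_j}|\le ta$ is $t$. This fraction is at most one half with probability at least $1-2t$. When both events occur,
\[
\Xi\ge\frac{Kt^2a^2\,\E R}4\ge\frac{t^2\sigma^2}8 .
\]
Lemma~\ref{lem:signs} now gives two bounds, the first with $t=\frac14$:
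\begin{equation}\label{eq:advS}
\Adv_{\sS}\ge c_2(1\wedge\sigma),\qquad
\Adv_{\sS}\ge(1-2t)\,\frac{\E R}{4+\E R}\,\big(1-\exp(-c_3t^2\sigma^2)\big).
\end{equation}

\emph{Comparison with white noise.} By Lemma~\ref{lem:fisher}, every protocol allowed in the theorem satisfies
\begin{equation}\label{eq:advG}
\Adv_{\sG}\le CAa\sqrt{Nl}=CA\sigma\sqrt{l/k}\le CA\sigma\sqrt{2j_0/J}.
\end{equation}
Choose the constant $J$ so that the last expression is at most $c_2\sigma/2$. Then take $\sigma=1\wedge c_1\sqrt NK^{-r/d}$. Since $K\asymp n\vee l$, the first assertion follows.

Under the conditions of the second assertion, any fixed $\sigma$ and $J$ eventually satisfy~\eqref{eq:adm}, and $\E R\to\infty$. In~\eqref{eq:advS} and~\eqref{eq:advG}, choose $t$ small, then $\sigma$ large, and then $J$ large. A diagonal argument completes the proof.

\subsection{The Reverse Direction}

Call a sequential protocol \emph{private} if changing a terminal's entire data set changes the conditional law of its message by a factor of at most $\exp(1)$. A local conversion followed by a private protocol is again private.

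\begin{theorem}\label{thm:privacy}
For all $m,n$ there are $f_+,f_-\in\mathcal F$ and a private one-bit protocol in $\sG_n$ with the following property. The total variation distance between its two transcript laws exceeds that of every private protocol in $\sS_{n'}$ by at least a constant times $1\wedge\sqrt{mn^{1-2r/d}}$. In particular, $\delta_{\rm loc}(\sS\to\sG)\succeq1\wedge\sqrt{mn^{1-2r/d}}$.
\end{theorem}

\begin{IEEEproof}
Let $K$ be the least power of $2^d$ with $K\ge Jn$, for a large constant $J$. Take $f_\pm=u_0\pm a\psi_1$, where $\sigma=a\sqrt N=1\wedge c_1\sqrt NK^{-r/d}$.

In white noise, $\int\psi_1\,dZ_i$ has variance $1/n$. Its means under $f_\pm$ have opposite signs and magnitude of order $a\le n^{-1/2}$. Each terminal sends the sign of this statistic, flipped with probability $\frac13$. This protocol is private, and the two means of each message differ by order $a\sqrt n$. By Lemma~\ref{lem:signs}, the distance between the transcript laws is at least $c_4\sigma$, where $c_4$ does not depend on $J$.

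In the sampling model, the two laws of a terminal's data are at distance at most $Cn'a\|\psi_1\|_1\le Cn'a/\sqrt K$. By~\cite[Theorem 1]{DJW}, a private channel maps laws at total variation distance $v$ to laws with Kullback--Leibler divergence at most $4(\exp(1)-1)^2v^2$. The chain rule bounds the divergence between the transcript laws by $C'm(n'a)^2/K\le C''\sigma^2/J$. For large $J$, Pinsker's inequality makes their distance at most $c_4\sigma/2$.
\end{IEEEproof}

\appendices

\section{Proof of Lemma~\ref{lem:probe}}

Let $x=\sqrt k\,z$ and $t\in\{0,1/D,\dots,1\}$. In the Poisson case, put
\[
\zeta_t=\sqrt k\,(e^{\ii t/\sqrt k}-1),\qquad E_t=\exp\big(\ii tR/\sqrt k-u\sqrt k\,\zeta_t\big).
\]
In the Gaussian case, put $\zeta_t=\ii t$ and $E_t=\exp(\ii tR/\sqrt k+vt^2/2)$. In both cases,
\[
\E E_t=e^{\zeta_tx},\qquad|E_t|\le e^{(\bar u\vee1)/2},\qquad|\zeta_t|\le1,\qquad|\zeta_t-\zeta_{t'}|\ge|t-t'|/2 .
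\]
The Vandermonde system $\sum_ta_t\zeta_t^j=\one_{j=1}$, $0\le j\le D$, therefore has a solution bounded in terms of $D$. Take $\xi=\mathrm{Re}\sum_ta_tE_t$. Expanding the exponentials gives $\E\xi=x+O(|x|^{D+1})$ for $|x|\le1$.

\section{Proof of Lemma~\ref{lem:inner}}

Throughout, $\alpha$ ranges over multi-indices with $1\le|\alpha|\le D$. Write $P=P_0^{\otimes b}$ and $Q=Q_0^{\otimes b}$. Let $\mathcal L_\eta$ and $\mathcal M_\eta$ be the densities of $P_\eta^{\otimes b}$ and $Q_\eta^{\otimes b}$ with respect to $P$ and $Q$. Denote their derivatives at zero by $\mathcal L^{(\alpha)}$ and $\mathcal M^{(\alpha)}$.

By regularity, all derivatives of these densities have bounded $L^1$ norms, uniformly in $\eta$. Their Taylor expansions of degree $D$ thus have $L^1$ remainder $O_b(|\eta|^{D+1})$, and their coefficients have mean zero. The same reasoning gives the usual identities for the score and the Fisher information. Let $\Sigma$ be the common information matrix at zero.

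\subsection{The Coupling}

Let $S$ and $S'$ be the scores of the two product families at zero, divided by $\sqrt b$. By the Marcinkiewicz--Zygmund inequality, they are bounded in every $L^p$, uniformly in $b$. The Hessian of either log-likelihood, divided by $b$, equals $-\Sigma+O(b^{-1/2})$ in every $L^p$. A derivative of order $j\ge3$, divided by $b^{j/2}$, is $O(b^{-1/2})$ in every $L^p$. Differentiating the exponential of the log-likelihood gives, in $L^2$,
\[
b^{-|\alpha|/2}\mathcal L^{(\alpha)}=H_\alpha(S)+O(b^{-1/2}),\qquad
b^{-|\alpha|/2}\mathcal M^{(\alpha)}=H_\alpha(S')+O(b^{-1/2}),
\]
with the same polynomial $H_\alpha(S)=\partial_z^\alpha\exp(z\cdot S-z^{\top}\Sigma z/2)|_{z=0}$.

By Lyapunov's central limit theorem, the laws of $S$ and $S'$ approach $\mathcal N(0,\Sigma)$ in Prokhorov distance. This is uniform over families with the given moment bounds, as one sees by passing to subsequences along which $\Sigma$ converges. Strassen's theorem then gives couplings of $X\sim P$ and $Y\sim Q$ under which $S(X)-S'(Y)\to0$ in probability, uniformly. The higher moment bounds imply
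\begin{equation}\label{eq:couple}
\|\mathcal L^{(\alpha)}(X)-\mathcal M^{(\alpha)}(Y)\|_2=o(b^{|\alpha|/2}),\qquad
\|\mathcal L^{(\alpha)}\|_2\le Cb^{|\alpha|/2}.
\end{equation}

Let $\mathcal T$ be the conditional law of $Y$ given $X$. Then $\mathcal TP_\eta^{\otimes b}$ has $Q$-density $\E[\mathcal L_\eta(X)\mid Y]$. Put $\tilde{\mathcal M}^{(\alpha)}=\E[\mathcal L^{(\alpha)}(X)\mid Y]$. For $\kappa\in(0,1)$, define
\[
c_\alpha=\frac1{\alpha!}\Big(\tilde{\mathcal M}^{(\alpha)}+\frac{\mathcal M^{(\alpha)}-\tilde{\mathcal M}^{(\alpha)}}\kappa\Big).
\]
These functions have mean zero and moments of every order under $Q$. Comparing Taylor coefficients, and using that conditional expectation contracts $L^1$, we obtain
\begin{equation}\label{eq:mix}
Q_\eta^{\otimes b}=(1-\kappa)\,\mathcal TP_\eta^{\otimes b}+\kappa\Big(1+\sum_\alpha c_\alpha\eta^\alpha\Big)Q+O_b(|\eta|^{D+1})
\end{equation}
in the variation norm of signed measures. By~\eqref{eq:couple}, for $b\ge b_0(\kappa)$,
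\begin{equation}\label{eq:coef}
\|c_\alpha\|_2\le C'b^{|\alpha|/2},
\end{equation}
where $C'$ depends on neither $\kappa$ nor $b$.

\subsection{The Converter}

The seed consists of two independent draws $Y,Y'\sim Q$ and an independent mark, present with probability $\kappa$. An unmarked converter sets $k=0$ and applies $\mathcal T$ to $X$.

A marked converter puts $e_\alpha=c_\alpha(Y)-c_\alpha(Y')$, and lets $k$ be the least positive integer such that
\begin{equation}\label{eq:k}
\sum_\alpha|e_\alpha|\,(C_0/\sqrt k)^{|\alpha|}\le\tfrac12 .
\end{equation}
Then $k\le1+C\sum_\alpha|e_\alpha|^{2/|\alpha|}$. So $k$ has bounded moments of every order. By~\eqref{eq:coef} and Jensen's inequality, $\E k\le C''\kappa b$, with $C''$ independent of $\kappa$ and $b$. We choose $\kappa$ with $C''\kappa\le\tau$, and then set $b_0=b_0(\kappa)$.

Let $\xi^{(1)},\dots,\xi^{(D)}$ be the probes. For a monomial $\eta^\alpha=\eta_{a_1}\cdots\eta_{a_j}$, put $\xi^{[\alpha]}=\xi^{(1)}_{a_1}\cdots\xi^{(j)}_{a_j}$. The marked converter computes
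\[
\hat G=\sum_\alpha e_\alpha k^{-|\alpha|/2}\xi^{[\alpha]},
\]
which lies in $[-\frac12,\frac12]$ by~\eqref{eq:k}. It returns $Y$ with probability $(1+\hat G)/2$, and $Y'$ otherwise.

\subsection{Error Analysis}

Consider an ideal converter that, when marked, replaces $\hat G$ by
\[
G=\one_{k\le1/\rho}\sum_\alpha e_\alpha\eta^\alpha .
\]
If $k\le1/\rho$, then $|\sqrt k\,\eta|\le1\le C_0$. Hence $|G|\le\frac12$.

Interchanging $Y$ and $Y'$ changes the sign of $G$. The output of a marked ideal converter therefore has $Q$-density $1+\E[G\mid Y=y]$. Without the indicator in $G$, this would equal $1+\sum_\alpha c_\alpha(y)\eta^\alpha$, because each $c_\alpha$ has mean zero. The indicator changes it in $L^1$ by at most
\[
\Big\|\sum_\alpha|e_\alpha|\Big\|_2\,\Prob[k>1/\rho\mid\text{marked}]^{1/2}=O_b(\rho^{D+1}).
\]
By~\eqref{eq:mix}, the ideal output is within $O_b(\rho^{D+1})$ of $Q_\eta^{\otimes b}$ in total variation. The $K$ ideal outputs are independent, so their joint squared Hellinger error is $O_b(K\rho^{D+1})$.

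It remains to compare the actual and ideal converters. Condition on all seeds. Both output laws are then products, and their unmarked factors agree. A marked factor makes a binary choice, with probability $(1+\E[\hat G\mid\text{seeds}])/2$ in one case and $(1+G)/2$ in the other. Both probabilities lie in $[\frac14,\frac34]$. Its squared Hellinger error is thus at most a constant times $|\E[\hat G\mid\text{seeds}]-G|^2$.

The probes are conditionally independent, so $\xi^{[\alpha]}$ has conditional mean $\bar\xi^\alpha$. For $k\le1/\rho$, \eqref{eq:k} gives
\[
|\E[\hat G\mid\text{seeds}]-G|\le\sum_\alpha|e_\alpha|k^{-|\alpha|/2}\,|\alpha|\,C_0^{|\alpha|-1}\,|\bar\xi-\sqrt k\,\eta|\le D\,|\bar\xi-\sqrt k\,\eta| .
\]
The event $k>1/\rho$ has probability $O_b(\rho^{D+1})$. Sum over the converters, average over the seeds by convexity, and apply the triangle inequality for $\Hel$. This proves~\eqref{eq:inner}.

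\section{Proof of Lemma~\ref{lem:quant}}

It suffices to prove the lemma for small $\epsilon$, with $1+O(\epsilon)$ in place of $1+\epsilon$, and for large $\lambda$.

\subsection{The Partition and the Map $\Psi$}

In both cases, a Poisson process with intensity $\pi_\theta$ has Fisher information $\mathrm{Id}$. For a finite partition, with null cells omitted, the cell counts have information
\[
\Sigma(\theta)=\sum_c\frac{\nabla x_c(\theta)\nabla x_c(\theta)^{\top}}{x_c(\theta)}\le\mathrm{Id}.
\]
This is the Gram matrix in $L^2(\pi_\theta)$ of the cell averages of the derivatives of the log-intensity. Take refining partitions that generate the $\sigma$-field. By martingale convergence, $\Sigma(\theta)$ increases to $\mathrm{Id}$. By Dini's theorem applied to the trace, the convergence is uniform on $\Theta$. Choose a partition with $\Sigma(\theta)\ge(1+\epsilon)^{-1}\mathrm{Id}$ on $\Theta$.

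Refine it so that $x(\cdot)$ is injective on $\Theta$. In case (a), it is enough to split the cells at zero. In case (b), make $h$ uniformly close to a function that is constant on cells. By Assumptions~\ref{as1} and~\ref{as2}, the integral of that function is still strictly increasing along $\Theta$.

The Jacobian of $y(\theta)=(2\sqrt{x_c(\theta)})_c$ has Gram matrix $\Sigma(\theta)$. Thus $y$ is an immersion that is injective on a compact set, and so it embeds a neighborhood of $\Theta$. Compose the nearest-point projection of a tubular neighborhood with $y^{-1}$. This gives a smooth left inverse of $y$, whose derivative on $y(\Theta)$ has squared norm at most $1+\epsilon$.

Let $\Psi$ be this left inverse, written in the coordinates $x$. By continuity, on a neighborhood $O'$ of $x(\Theta)$,
\begin{equation}\label{eq:order}
\Psi'(x)^{\top}\Psi'(x)\le(1+2\epsilon)\,\mathrm{diag}(1/x_c).
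\end{equation}
Shrink $O'$ so that the coordinates $x_c$ are bounded away from zero and all derivatives of $\Psi$ are bounded. Let $O$ be a neighborhood of $x(\Theta)$ with compact closure in $O'$.

\subsection{The Conversion}

Let $\rho=\lambda^{-1/3}$. Counts of size $\epsilon\lambda$ give an estimate $\hat x$ with $|\hat x-x|\le\rho$, except with probability $O(e^{-c\lambda^{1/3}})$. Condition on such an estimate.

Let $P_\eta$ be the law of independent Poisson counts with mean vector $\hat x+\eta$, and let
\[
Q_\eta=\mathcal N\big(\Psi(\hat x+\eta),(1+2\epsilon)\mathrm{Id}\big)\otimes\mathcal N(A^{1/2}\eta,\mathrm{Id}),\qquad
A=\mathrm{diag}(1/\hat x_c)-\frac{\Psi'(\hat x)^{\top}\Psi'(\hat x)}{1+2\epsilon}.
\]
The matrix $A$ is positive semidefinite by~\eqref{eq:order}. The two families are regular, uniformly in $\hat x$, and have equal Fisher information at zero.

Apply Lemma~\ref{lem:inner} with $\tau=\epsilon/(2D)$, $b=b_0$ and $K=\lceil(1+2\epsilon)\lambda/b\rceil$. All $K$ converters have $\eta_s=x-\hat x$. Their main inputs use counts of size $Kb$. By Lemma~\ref{lem:probe}, the probes of converter $s$ can be made from counts of size $Dk_s$, with squared bias $O(\rho^{D+1})$ when $k_s\le1/\rho$.

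A reserve of size $\epsilon Kb$ suffices unless the average of the $k_s$ exceeds $2\tau b$. As in~\eqref{eq:heavy}, that event has probability smaller than every power of $\lambda$; on it, use zero probes. The right side of~\eqref{eq:inner} is then $O(\lambda\rho^{D+1})$, which is $O(\lambda^{-2p})$ for large $D$.

Average the first components of the $Kb$ outputs, and add independent Gaussian noise to bring the covariance up to $\lambda^{-1}\mathrm{Id}$. The total size used is $\epsilon\lambda+(1+\epsilon)Kb=(1+O(\epsilon))\lambda$. This completes the proof.

\end{document}
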